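# Optimal Nearest Neighbor Control of Vehicular Formations with Signed Gains: Subpolynomial Scaling of Coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the structured $\mathcal H_2$ problem of Lin, Fardad, and Jovanović for a line of $N$ vehicles that follow a leader. The vehicles are driven by independent white disturbances and apply static real gains to exact nearest neighbor spacing measurements. Earlier computations suggested that the optimal cost per vehicle grows as $N^{1/4}$, and that the coherence measure grows as $N^{1/2}$ under bounded control energy. We prove that both exponents are zero. For single-integrators, we construct $N$-dependent gains of both signs for which every gain and every control variance is at most one in magnitude, and every position variance is at most $\exp(O(\sqrt{\ln N\ln\ln N}))$. We also show that bounded average control energy forces the coherence measure to grow at least logarithmically. For double-integrators that measure their own velocities, an explicit look-ahead controller with a few large velocity gains keeps both the coherence measure and the average control energy bounded. After rescaling, its cost is within a factor of 50 of the centralized optimum for every formation size and control penalty.

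## I. Introduction

### A. Background

A long formation that regulates only the distances between neighbors can drift far from a rigid lattice. The size of this drift is measured by the steady-state position variance per vehicle, known as the coherence measure. Bamieh, Jovanović, Mitra, and Patterson [2] showed that it grows linearly with $N$ in one dimension under spatially invariant, symmetric relative feedback of bounded effort. Tegling, Mitra, Sandberg, and Bamieh [3] extended this limitation to spatially invariant controllers with one internal state per vehicle. They also showed that such a state gives bounded variance when absolute velocity is measured.

Breaking symmetry or spatial uniformity can help. It improves stability margins [4], [5], and Pates [6] used heterogeneous dynamic controllers to prevent disturbance amplification along a platoon.

The closest work is that of Lin, Fardad, and Jovanović [1], who optimized static nearest neighbor gains for an $\mathcal H_2$ criterion. They solved the symmetric single-integrator problem by convex optimization. They also proved that a uniform look-ahead strategy gives a coherence measure of order $\sqrt N$ with bounded control energy; see also [7]. For the non-symmetric problem, they computed local minimizers by Newton's method and fitted the scalings in Table I, which were the same for single- and double-integrators. We know of no published design in this class that improves on those exponents.

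### B. Preview of key results

We determine the growth exponents of the globally optimal performance, with no restriction on the symmetry or the signs of the gains.

**Table I.** Orders of growth, with or without a fictitious follower. Here $\mathcal E(N)=\exp(C\sqrt{\ln N\ln\ln N})=N^{o(1)}$ for an absolute constant $C$.

| Model | Quantity | Estimated in [1] | Proved here |
|---|---|---|---|
| single-integrator | optimal cost per vehicle, fixed penalty | $N^{1/4}$ | between $\sqrt{\ln N}$ and $\sqrt{\mathcal E(N)}$ |
| single-integrator | best coherence, bounded average control energy | $N^{1/2}$ | between $\ln N$ and $\mathcal E(N)$ |
| double-integrator with own velocity | optimal cost per vehicle, fixed penalty | $N^{1/4}$ | $\Theta(1)$ |
| double-integrator with own velocity | best coherence, bounded average control energy | $N^{1/2}$ | $\Theta(1)$ |

Thus neither model obeys a power law with positive exponent. The two models also differ, since only double-integrators admit performance independent of $N$. These results concern the global optimum for large $N$, and they do not conflict with the finite-size computations in [1].

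The single-integrator design repeatedly replaces each vehicle by a cell of vehicles. This takes the preimage of the spectrum under a polynomial, an idea that comes from the theory of Jacobi matrices [8]–[10]. We develop a non-self-adjoint version that preserves damping, controls the eigenvectors, and can be realized by relative measurements.

Section II states the problem. Section III builds the single-integrator gains, and Section IV proves the upper and lower bounds on performance. Section V treats double-integrators, and Section VI lists what remains open. Three technical derivations are given in the Appendix.

## II. Problem formulation

### A. Single- and double-integrator models

Let $p_n$ be the deviation of vehicle $n\in\{1,\dots,N\}$ from its desired trajectory. The fictitious leader and follower satisfy $p_0=p_{N+1}=0$. The disturbances $d_n$ are independent white noises of unit intensity. The single-integrator model is

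$$\dot p_n=u_n+d_n,\qquad u_n=-f_n(p_n-p_{n-1})-b_n(p_n-p_{n+1}).\tag{1}$$

With $v_n=\dot p_n$, the double-integrator model is

$$\ddot p_n=u_n+d_n,\qquad u_n=-f_n(p_n-p_{n-1})-b_n(p_n-p_{n+1})-g_nv_n.\tag{2}$$

As in [1], the gains are arbitrary real numbers. A formation without a follower has $b_N=0$. Our designs satisfy $b_N=0$ and our lower bounds allow any $b_N$, so every result covers both cases.

Model (1) reads $\dot p=-Kp+d$, where $K$ is tridiagonal and $K\mathbf 1=f_1e_1+b_Ne_N$. Conversely, every real tridiagonal $K$ for which $K\mathbf 1$ is a multiple of $e_1$ arises from (1) with $b_N=0$.

### B. Structured $\mathcal H_2$ problem

All expectations are taken in steady state. The coherence measure $\Pi_g$ is $N^{-1}\sum_n\mathbb E p_n^2$ for (1) and $N^{-1}\sum_n\mathbb E(p_n^2+v_n^2)$ for (2). The control energy per vehicle is $\Pi_{\rm ctr}=N^{-1}\sum_n\mathbb E u_n^2$. Given $r>0$, the problem of [1] is to minimize

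$$J=N(\Pi_g+r\,\Pi_{\rm ctr})$$

over the stabilizing gains. We denote the infimum by $J^*$.

For (1),

$$\mathbb E p_n^2=\int_0^\infty\|e_n^Te^{-Kt}\|_2^2\,dt,\qquad \mathbb E u_n^2=\int_0^\infty\|e_n^TKe^{-Kt}\|_2^2\,dt.\tag{3}$$

Multiplying $K$ by $\theta>0$ therefore divides each position variance by $\theta$ and multiplies each control variance by $\theta$.

### C. Notation

We write $|X|_{\max}$ for the largest modulus of an entry of $X$, and $\|X\|_*$ for the largest absolute row or column sum. The norm $\|\cdot\|_*$ is submultiplicative and dominates the spectral norm. Multiplication by $X$ on either side increases $|\cdot|_{\max}$ by at most the factor $\|X\|_*$. All constants in $O(\cdot)$ are absolute.

## III. Design of signed gains for the single-integrator model: a recursive construction

In this section, we build tridiagonal matrices whose modes decay at rates at least proportional to their frequencies. We then convert them into feedback gains of the form (1).

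The motivation is as follows. Uniform gains with $b_n=-f_n$ produce undamped waves, which spread a disturbance over many vehicles. Damping in proportion to frequency should then make the sum of the modal variances behave like a harmonic series.

Throughout, $q$ is an odd integer larger than a sufficiently large absolute constant $q_0$, and

$$D=q+1,\qquad \varepsilon=(\ln D)^{-2}.$$

### A. A weakly damped cell

Let $S$ be the $q\times q$ matrix with $1$ on the superdiagonal, $-1$ on the subdiagonal, and zeros elsewhere. For $|j|\le(q-1)/2$, it has eigenvalues $\mathrm i\omega_j$ and orthonormal eigenvectors $\psi_j$, where

$$\omega_j=2\sin\frac{j\pi}{D},\qquad \psi_j(a)=\sqrt{2/D}\;\mathrm i^{\,a-1}\sin\Big(a\Big(\frac\pi2-\frac{j\pi}D\Big)\Big).$$

Put $c_j=\cos(j\pi/D)\ge 2/D$ and $\sigma_j=2c_j^2/D$. Then

$$\psi_j(1)=\sqrt{\sigma_j},\qquad \psi_j(q)=(-1)^j\sqrt{\sigma_j},\qquad \psi_{-j}=\bar\psi_j.$$

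Define

$$w=\sum_j\frac{|\omega_j|}{\sqrt{\sigma_j}}\,\bar\psi_j,\qquad \chi=(1,0,1,\dots,0,1)^T.$$

The vector $w$ is real and vanishes at even indices. Since $\|w\|_2^2\le D^4$, we have $\|w\|_1\le D^{5/2}$. Since $\chi$ is a multiple of $\psi_0$, we have $S\chi=0$ and $w^T\chi=0$.

The cell and the region that will contain its spectrum are

$$A_\delta(z)=S+e_1(\delta w+\varepsilon z e_q)^T,$$

$$\Omega(\delta)=\{z\ne0:\ |z|\le3,\ \ \delta|z|/2\le\operatorname{Re}z\le3\delta\}.$$

**Lemma 1.** *Let $0<\delta\le D^{-4}$ and $z\in\Omega(2\delta)$. The eigenvalues $\lambda_j$ of $A_\delta(z)$ are distinct, lie in $\Omega(\delta)$, and satisfy*

$$\frac1q\sum_j\frac1{|\lambda_j|}\le\frac1{\varepsilon|z|}.$$

*There is an eigenvector matrix $W$ with $|W|_{\max},|W^{-1}|_{\max}\le2/\sqrt q$ and $\|W^{-1}\|_2\le2$.*

The proof is in Appendix A.

### B. Replacing vehicles by cells

The cell is not tridiagonal. We restore that structure with a variant of Rutishauser's LR transformation [11], proved in Appendix B.

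**Lemma 2.** *Let $\|\Gamma-I\|_*\le4\varepsilon$. Then $\Gamma=\Lambda R$, with $\Lambda$ lower triangular and $R$ unit upper triangular. The factors depend holomorphically on $\Gamma$ and are real when $\Gamma$ is real. The matrices $\Lambda^{\pm1}$ and $R^{\pm1}$ equal $I+O(\varepsilon)$ in $\|\cdot\|_*$, uniformly in the dimension.*

*If also $\Gamma M=M'\Gamma$, with $M$ upper Hessenberg and $M'$ lower Hessenberg, then $RMR^{-1}$ is tridiagonal. Its $(n,n+1)$ entry is $(1+O(\varepsilon))M'_{n,n+1}$.*

Appendix C gives, for each odd $a\le q$, a $q\times q$ matrix $H_a$ with entries in $\{0,\pm1\}$ such that

$$H_ae_1=0,\qquad e_1^TH_a=0,\qquad H_aS-SH_a=e_ae_1^T-e_1e_a^T.\tag{4}$$

The only nonzero entries of $Y:=H_q$ are $Y_{i,q+2-i}=(-1)^i$ for $2\le i\le q$. Let $H=\sum_{a\text{ odd}}w_aH_a$, so that $\|H\|_*\le D^{7/2}$.

Let $K$ be a complex tridiagonal matrix with $\|K\|_*\le3$, and let $\delta\in\mathbb C$ satisfy $|\delta|\le D^{-4}$. Define

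$$\begin{aligned}
M&=I\otimes(S+\delta e_1w^T)+\varepsilon K\otimes e_1e_q^T,\\
M'&=I\otimes(S+\delta we_1^T)+\varepsilon K\otimes e_qe_1^T,\\
\Gamma&=I+\delta I\otimes H+\varepsilon K\otimes Y.
\end{aligned}\tag{5}$$

Then $M$ is upper Hessenberg, $M'$ is lower Hessenberg, and $\|\Gamma-I\|_*\le4\varepsilon$. By (4), the matrix $X=\Gamma-I$ satisfies

$$XM-M'X=X(I\otimes S)-(I\otimes S)X=M'-M.$$

Hence $\Gamma M=M'\Gamma$. By Lemma 2, $K^+=RMR^{-1}$ is tridiagonal, and $\|K^+\|_*\le2+O(\varepsilon)\le3$.

For a vector $\phi$, put $\phi^+=R(\phi\otimes\chi)$. We have $M(\phi\otimes\chi)=\varepsilon K\phi\otimes e_1$ and $Re_1=e_1$. Thus, if $K\phi$ is a multiple of $e_1$, so is $K^+\phi^+$.

Starting from $K_0=[\delta]$ and $\phi_0=1$, define

$$K_\ell=K_{\ell-1}^+,\qquad\phi_\ell=\phi_{\ell-1}^+,$$

where step $\ell$ uses the parameter $\delta_\ell=2^{-\ell}\delta$ in (5). The matrix $K_\ell$ has size $q^\ell$.

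### C. Recovering relative feedback

A diagonal similarity can turn $\phi_\ell$ into $\mathbf 1$, but small entries of $\phi_\ell$ would make it badly conditioned. We therefore apply Lemma 2 once more, with $M=M'=K_\ell$ and $I+\varepsilon K_\ell=\hat\Lambda\hat R$. Put

$$\hat K_\ell=\hat RK_\ell\hat R^{-1},\qquad\hat\phi_\ell=\hat R\phi_\ell.$$

Then $\hat K_\ell$ is tridiagonal, $\|\hat K_\ell\|_*\le4$, and $\hat K_\ell\hat\phi_\ell$ is a multiple of $e_1$.

**Lemma 3.** *Fix an integer $L\ge0$ and let*

$$\delta=\tfrac14D^{-4}(\varepsilon/8)^{L+1}.\tag{6}$$

*For all $\ell\le L$ and all $n$,*

$$\tfrac12(\varepsilon/4)^{L+1}\le|\hat\phi_\ell(n)|\le2^{L+1}.$$

*Proof.* First take $\delta=0$. We show by induction that $K_\ell$ has zero diagonal, that $\phi_\ell$ vanishes at even indices, and that

$$\begin{aligned}|\phi_\ell(n)|&\ge(\varepsilon/4)^\ell&&(n\text{ odd}),\\ |(K_\ell)_{n,n+1}\phi_\ell(n+1)|&\ge(\varepsilon/4)^\ell&&(n\text{ even}).\end{aligned}\tag{7}$$

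These claims hold for $\ell=0$. Suppose they hold for $K=K_\ell$ and $\phi=\phi_\ell$. Block elimination in $\Gamma=I+\varepsilon K\otimes Y$ has the pivots

$$\Delta_1=I,\qquad\Delta_{k+1}=I-\varepsilon^2K_{k+1,k}K_{k,k+1}\,Y\Delta_k^{-1}Y.$$

They are diagonal and equal $I+O(\varepsilon)$. Hence $R$ is block bidiagonal, with diagonal blocks $I$ and superdiagonal blocks $\varepsilon K_{k,k+1}\Delta_k^{-1}Y$. Since $Y\chi=\mathbf 1-\chi$, block $k$ of $\phi^+$ equals

$$\phi(k)\chi\quad(k\text{ odd}),\qquad\varepsilon K_{k,k+1}\phi(k+1)\Delta_k^{-1}(\mathbf 1-\chi)\quad(k\text{ even}).$$

Because $q$ is odd, $\phi^+$ vanishes at even indices and has modulus at least $(\varepsilon/2)(\varepsilon/4)^\ell$ at odd ones.

Now let $n$ be even. If $q\nmid n$, Lemma 2 gives $|K^+_{n,n+1}|\ge1/2$. If $n=kq$, then $k$ is even and

$$K^+_{n,n+1}\phi^+(n+1)=(1+O(\varepsilon))\,\varepsilon K_{k,k+1}\phi(k+1).$$

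This proves (7) at level $\ell+1$. Finally, $M$ couples only indices of opposite parity, while $R^{\pm1}$ couple only indices of equal parity. So $K^+$ has zero diagonal, and the induction is complete.

The matrix $\hat R$ is bidiagonal, and

$$\hat\phi_\ell(n)=\phi_\ell(n)+(1+O(\varepsilon))\,\varepsilon(K_\ell)_{n,n+1}\phi_\ell(n+1),$$

with the second term absent at the last index. At $\delta=0$ exactly one term is nonzero, so $|\hat\phi_\ell(n)|\ge(\varepsilon/4)^{L+1}$.

By Lemma 2, $\hat\phi_\ell(n)$ is holomorphic on $|\delta|<D^{-4}$ and is bounded there by $2^{L+1}$. By the Schwarz lemma, its value at (6) differs from its value at zero by at most $2^{L+2}D^4\delta=\tfrac12(\varepsilon/4)^{L+1}$. ∎

From now on $\delta$ is given by (6). With $\Phi=\operatorname{diag}\hat\phi_\ell$, set

$$\mathcal K_\ell=\Phi^{-1}\hat K_\ell\Phi,\qquad 0\le\ell\le L.$$

This matrix is real and tridiagonal, and $\mathcal K_\ell\mathbf 1$ is a multiple of $e_1$. It is therefore the gain matrix of a formation (1) with $q^\ell$ vehicles and no follower, which we call a *segment*. Lemma 3 gives $\|\mathcal K_\ell\|_*\le\delta^{-1}$, so every gain in a segment has modulus at most $\delta^{-1}$.

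## IV. Performance vs. size for the single-integrator model

We first show that a series connection of segments has subpolynomial variance. We then show that no choice of gains keeps both $\Pi_g$ and $\Pi_{\rm ctr}$ bounded.

### A. Recursive signed gains

**Theorem 1.** *There is an absolute constant $C$ such that, for every $N\ge3$, model (1) has stabilizing real gains with $b_N=0$ that satisfy, for all $n$,*

$$|f_n|,|b_n|\le1,\qquad\mathbb E u_n^2\le1,\qquad\mathbb E p_n^2\le\mathcal E(N):=\exp\big(C\sqrt{\ln N\ln\ln N}\big).$$

*Proof. Step 1: modes of a segment.* If $K=U\operatorname{diag}(z_k)U^{-1}$, then $U\otimes I$ transforms $M$ in (5) into the direct sum of the cells with arguments $z_k$. Let $W_k$ be their eigenvector matrices from Lemma 1. Then $K^+$ has the eigenvector matrix

$$U^+=R\,(U\otimes I)\bigoplus\nolimits_kW_k.$$

Each entry of $(U\otimes I)\bigoplus_kW_k$ is one entry of $U$ times one entry of some $W_k$. The analogous statement holds for the inverse.

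Since $\delta\in\Omega(\delta)$, Lemma 1 and induction show that the spectrum of $K_\ell$ lies in $\Omega(\delta_\ell)$ and that

$$|U_\ell^{\pm1}|_{\max}\le4^\ell q^{-\ell/2},\qquad\|U_\ell^{-1}\|_2\le4^\ell,\qquad q^{-\ell}\sum_\lambda|\lambda|^{-1}\le\varepsilon^{-\ell}\delta^{-1}.$$

In particular, every segment is stable. The matrix $\mathcal K_\ell$ has the eigenvector matrix $V=\Phi^{-1}\hat RU_\ell$. Lemma 3, (6), and $\operatorname{Re}\lambda\ge\delta_\ell|\lambda|/2$ give

$$\begin{gathered}|V|_{\max}\le\delta^{-2}q^{-\ell/2},\qquad|V^{-1}|_{\max}\le\delta^{-1}q^{-\ell/2},\qquad\|V^{-1}\|_2\le\delta^{-1},\\ q^{-\ell}\sum_\lambda\frac1{\operatorname{Re}\lambda}\le\delta^{-3}.\end{gathered}\tag{8}$$

By (3), each position variance in an isolated segment is at most

$$\|V^{-1}\|_2^2\,|V|_{\max}^2\sum_\lambda\frac1{2\operatorname{Re}\lambda}\le\delta^{-9}.\tag{9}$$

*Step 2: transmission through a segment.* The transfer function from the position of the segment's leader to its vehicle $n$ is

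$$t_n(s)=f_1e_n^T(sI+\mathcal K_\ell)^{-1}e_1.$$

By (8), $|t_n(\mathrm i\omega)|\le\delta^{-7}$ for all real $\omega$. We need a sharper bound for the last vehicle.

The cofactor of the $(1,q)$ entry of $\lambda I-A_{\delta_\ell}(z)$ is $\pm1$. Hence

$$\det(\lambda I-A_{\delta_\ell}(z))=\pm\varepsilon\,(P_\ell(\lambda)-z)$$

for a polynomial $P_\ell$. We have $P_\ell(0)=0$ because $A_{\delta_\ell}(0)\chi=0$. By Step 1, the characteristic polynomial of $K_\ell$ is a constant multiple of $Q(\lambda)-\delta$, where $Q=P_1\circ\dots\circ P_\ell$.

The lower left entry of the adjugate of the tridiagonal matrix $sI+\mathcal K_\ell$ does not depend on $s$. Also, $\mathcal K_\ell\mathbf 1=f_1e_1$ implies $t_n(0)=1$. Therefore

$$t_{q^\ell}(s)=\frac{\delta}{\delta-Q(-s)}.$$

If $Q(\lambda)\in\Omega(\delta)$, repeated use of Lemma 1 gives $\lambda\in\Omega(\delta_\ell)$, so $\operatorname{Re}\lambda>0$. Thus $Q(-\mathrm i\omega)\notin\Omega(\delta)$. Since $\Omega(\delta)$ contains the disc $|z-\delta|\le\delta(1-\delta)$, we obtain

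$$|t_{q^\ell}(\mathrm i\omega)|\le(1-\delta)^{-1}.\tag{10}$$

*Step 3: arbitrary $N$.* Let $L=\lfloor\ln N/\ln q\rfloor$. The base-$q$ expansion writes $N$ as a sum of $\nu\le q(L+1)$ powers $q^\ell$ with $\ell\le L$. Connect the corresponding segments in series, so that the last vehicle of each leads the next. The result has the form (1) with $b_N=0$. It is stable because its gain matrix is block triangular.

Since $\nu\delta\le1/2$, any product of at most $\nu$ factors bounded as in (10) has modulus at most $2$. The disturbances in different segments are independent. Hence (9) and Step 2 give, for every vehicle,

$$\mathbb E p_n^2\le\delta^{-9}+4\nu\,\delta^{-14}\delta^{-9}\le3\delta^{-24},$$

$$\mathbb E u_n^2\le16\delta^{-2}\cdot3\delta^{-24}\le\delta^{-27}.$$

Multiply all gains by $\delta^{27}$. The gains and the control variances are then at most one in magnitude, and $\mathbb E p_n^2\le\delta^{-52}$.

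Finally, let $q$ be the least odd integer exceeding both $q_0$ and $\exp\sqrt{\ln N\ln\ln N}$. By (6),

$$\ln(1/\delta)=O\big(\ln D+(L+1)\ln\ln D\big)=O\big(\sqrt{\ln N\ln\ln N}\big).\qquad∎$$

### B. Arbitrary stabilizing gains

**Theorem 2.** *There is an absolute constant $c>0$ such that all stabilizing real gains in model (1) satisfy*

$$\Pi_g\,\Pi_{\rm ctr}\ge c\ln N.$$

The proof is a finite propagation speed argument in the spirit of Lieb and Robinson [12]. Here the speed is limited by the average control energy alone, with no bound on individual gains.

*Proof.* The steady-state Lyapunov equation gives $\mathbb E\,p^TKp=N/2$. By the Cauchy–Schwarz inequality, $\Pi_g\Pi_{\rm ctr}\ge1/4$, so we may assume that $N$ is large.

Rescale $K$ so that $\Pi_{\rm ctr}=1$. Let $n_1<\dots<n_\nu$ be the vehicles with $\mathbb E u_n^2\le2$. There are $\nu\ge N/2$ of them.

Let $G=(sI+K)^{-1}$ with $\operatorname{Re}s=16$. The matrix $I-sG=KG$ is the Laplace transform of $Ke^{-Kt}$. Thus (3) and the Cauchy–Schwarz inequality give

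$$\|e_{n_j}^T(I-sG)\|_2\le1/4.\tag{11}$$

If $a$ lies weakly between $m$ and $n$, the inverse of a tridiagonal matrix satisfies the standard identity $G_{nm}G_{aa}=G_{na}G_{am}$. To see this for $m\le a\le n$, note that columns $m$ and $a$ of $G$, restricted to indices $a,\dots,N$, both solve rows $a+1,\dots,N$ of the homogeneous system. That solution space is one-dimensional when the subdiagonal entries are nonzero. Continuity and reflection give the remaining cases.

By (11), $|sG_{n_in_i}|\ge3/4$ and $|sG_{n_jn_i}|\le1/4$ for $i\ne j$. Consequently,

$$|G_{n_jm}|\le\tfrac13|G_{n_im}|\tag{12}$$

whenever $i\neq j$ and $n_i$ lies weakly between $m$ and $n_j$.

Next, put $x_j=f_1G_{n_j1}$ and $y_j=b_NG_{n_jN}$. From $K\mathbf 1=f_1e_1+b_Ne_N$ and (11),

$$x_j+y_j=1-s\sum_mG_{n_jm},\qquad|x_j+y_j|\le\sqrt N/4.\tag{13}$$

By (12), $|x_{j+1}|\le|x_j|/3$ and $|y_j|\le|y_{j+1}|/3$. Hence

$$|x_1|\le\sqrt N/4+|y_2|/3\le\sqrt N/3+|x_1|/9.$$

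It follows that $|x_1|\le\sqrt N$, and likewise $|y_\nu|\le\sqrt N$.

Fix an integer $k\in[\sqrt N,N/8]$. For $k<j\le\nu-k$, let

$$\mathcal I_j=\{m:n_{j-k}<m<n_{j+k}\},\qquad h_j(t)=1-\sum_{m\in\mathcal I_j}(e^{-Kt})_{n_jm}.$$

By (11)–(13), the Laplace transform of $h_j$ satisfies

$$|s\,\hat h_j(s)|=\Big|x_j+y_j+s\sum_{m\notin\mathcal I_j}G_{n_jm}\Big|\le5\sqrt N\,3^{-k}.$$

Parseval's identity gives $\int_0^\infty e^{-32t}h_j^2\,dt\le N9^{-k}$, and so $\int_0^{k/32}h_j^2\,dt\le N3^{-k}$. Using $(1-h)^2\ge\frac12-h^2$, we obtain for large $N$

$$|\mathcal I_j|\int_{k/64}^{k/32}\|e_{n_j}^Te^{-Kt}\|_2^2\,dt\ \ge\int_{k/64}^{k/32}(1-h_j)^2\,dt\ \ge\frac k{256}.$$

There are at least $N/4$ admissible indices $j$, and each vehicle belongs to at most $2k$ of the sets $\mathcal I_j$. Therefore $\sum_j|\mathcal I_j|^{-1}\ge(N/4)^2/(2kN)$, and

$$\frac1N\int_{k/64}^{k/32}\|e^{-Kt}\|_F^2\,dt\ge2^{-13}.$$

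As $k$ runs over the powers of two in $[\sqrt N,N/8]$, these time intervals do not overlap. Summing over them proves the theorem. ∎

### C. Optimal non-symmetric controller

Minimizing over the scalings $\theta K$ gives $J^*/N=2\sqrt{r\inf\Pi_g\Pi_{\rm ctr}}$. Theorems 1 and 2 then give the first two rows of Table I.

**Corollary 1.** *For model (1), every $N\ge3$, and every $r>0$,*

$$2\sqrt{c\,r\ln N}\le J^*/N\le2\sqrt{r\,\mathcal E(N)},$$

$$c\ln N\le\inf\{\Pi_g:\ \Pi_{\rm ctr}\le1\}\le\mathcal E(N).$$

*Remark 1.* The same scaling shows that any global minimizer has $\Pi_g=r\Pi_{\rm ctr}=J^*/(2N)$. For fixed $r$, both its coherence measure and its control energy therefore tend to infinity more slowly than any positive power of $N$.

## V. Double-integrator model

In this section, we show that spatially varying velocity gains remove the growth with $N$ altogether. A large velocity gain turns a vehicle into a slow filter for the motion of its predecessor, while suppressing its own disturbance. We place such vehicles sparsely, at every dyadic scale. In [3], bounded variance was obtained from velocity measurements by adding controller states; the design below is static.

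Let $\kappa(n)$ be the exponent of the largest power of two dividing $n$, and set

$$\alpha_n=2^{3\kappa(n)/4},\qquad\beta_n=2^{-5\kappa(n)/4},$$

$$f_n=\alpha_n\beta_n,\qquad g_n=\alpha_n+\beta_n,\qquad b_n=0.\tag{14}$$

**Theorem 3.** *For every $N$, the gains (14) stabilize model (2), and*

$$\max_n\mathbb E p_n^2<20,\qquad\max_n\mathbb E v_n^2<6,\qquad\Pi_{\rm ctr}<24.$$

*For every $r>0$, the optimal cost satisfies $J_c\le J^*\le50J_c$, where $J_c=N\sqrt{r+2r^{3/2}}$ is the optimal cost under unrestricted state feedback.*

*Proof.* We have $p_n=T_n(s)(p_{n-1}+d_n/f_n)$, where

$$T_n(s)=\frac{\alpha_n}{s+\alpha_n}\cdot\frac{\beta_n}{s+\beta_n}.$$

The closed loop is therefore stable, and each first-order factor has modulus at most one on the imaginary axis.

Fix $n$. For $m\le n$, let $j=\kappa(m)$ and $i=\max_{m\le k\le n}\kappa(k)$. The transfer function from $d_m$ to $p_n$ is $f_m^{-1}T_m\cdots T_n$. Keep only its slowest factor $\beta/(s+\beta)$, whose squared $\mathcal H_2$ norm is $\beta/2$. This shows that $d_m$ contributes at most $\frac12\,2^j\,2^{-5i/4}$ to $\mathbb E p_n^2$.

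All $m$ with a given $i$ lie between two consecutive multiples of $2^{i+1}$. At most $2^{i-j}$ of them have $\kappa(m)=j$. Hence

$$\mathbb E p_n^2\le\frac12\sum_{i\ge0}(i+1)2^{-i/4}=\frac1{2(1-2^{-1/4})^2}<20.$$

Next,

$$v_n=sT_n\,p_{n-1}+\frac{s}{s^2+g_ns+f_n}\,d_n,$$

$$u_n=s^2T_n\,p_{n-1}-\frac{g_ns+f_n}{s^2+g_ns+f_n}\,d_n.$$

The processes $p_{n-1}$ and $d_n$ are independent. Since $f_n\le1$ and $g_n\ge2$, on the imaginary axis we have $|sT_n|\le f_n/g_n\le1/2$ and $|s^2T_n|\le f_n\le1$. Thus

$$\mathbb E v_n^2\le5+\frac1{2g_n}<6,\qquad\mathbb E u_n^2\le20+\frac{g_n}2+\frac{f_n}{2g_n}.$$

At most $N2^{-j}$ vehicles have $\kappa(n)=j$. The average of $g_n$ is therefore at most $1+\sum_{j\ge0}2^{-j/4}<7.3$, which gives $\Pi_{\rm ctr}<24$.

Replacing $(f_n,g_n)$ by $(\theta^2f_n,\theta g_n)$ multiplies the position, velocity, and control variances by $\theta^{-3}$, $\theta^{-1}$, and $\theta$, respectively. With $\theta=\max(r^{-1/2},r^{-1/4})$,

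$$J^*/N\le20\theta^{-3}+6\theta^{-1}+24r\theta\le50\max(r^{1/2},r^{3/4}).$$

Without structural constraints, the problem separates into $N$ identical regulator problems. The Riccati equation of each gives $P_{12}=\sqrt r$ and $P_{22}^2=r(1+2P_{12})$, and its optimal cost is $P_{22}$. This yields the formula for $J_c$. Since $J_c/N\ge\max(r^{1/2},r^{3/4})$, the proof is complete. ∎

*Remark 2.* Taking $\theta=1/24$ gives $\Pi_{\rm ctr}\le1$ and $\Pi_g=O(1)$. Conversely, $J\ge J_c$ with $r=1$ shows that $\Pi_{\rm ctr}\le1$ implies $\Pi_g\ge\sqrt3-1$. This gives the last row of Table I. As in [1], control energy is averaged over the formation here. Unlike Theorem 1, this design has no bound on individual gains or control variances that is uniform in $N$.

## VI. Concluding remarks

We have shown that the optimal cost per vehicle under static nearest neighbor feedback grows more slowly than any positive power of the formation size. For single-integrators it is unbounded. For double-integrators that measure their own velocities, it stays within a universal factor of the centralized optimum.

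The exact single-integrator order remains open: under bounded control energy, the best coherence measure lies between $\ln N$ and $\mathcal E(N)$. The constant in Theorem 1 is large, and we claim no advantage for that design at moderate $N$. We have also not studied measurement noise or errors in the gains.

## Appendix

### A. Spectrum of the cell (Lemma 1)

Put $y=\varepsilon z$ and $\eta=\varepsilon\ln D=1/\ln D$. Then $|y|\le3\varepsilon$ and $\delta|y|\le\operatorname{Re}y\le6\varepsilon\delta$. The standard determinant formula for a rank-one perturbation gives

$$\frac{\det(\lambda I-A_\delta(z))}{\det(\lambda I-S)}=1-\sum_k\frac{\mu_k}{\lambda-\mathrm i\omega_k},\qquad\mu_k=\delta|\omega_k|+(-1)^k\sigma_ky.$$

Since $\sigma_k\ge8D^{-3}$, we have $|\mu_k|\le4\varepsilon\sigma_k$.

*Location of the eigenvalues.* Concavity of the cosine gives

$$|\omega_j-\omega_k|\ge\pi|j-k|(c_j+c_k)/D.$$

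The discs $|\lambda-\mathrm i\omega_j|\le c_j/D$ are therefore disjoint. Fix $j$, let $\lambda$ lie in its disc, and put $\xi_k=(\lambda-\mathrm i\omega_k)^{-1}$. In what follows, sums over $k$ exclude $k=j$. We have

$$|\xi_k|\le\frac D{|j-k|(c_j+c_k)},\qquad\text{so}\qquad(\sigma_j+\sigma_k)|\xi_k|\le\frac2{|j-k|}.\tag{15}$$

Hence $h(\lambda):=\sum_k\mu_k\xi_k=O(\eta)$. The eigenvalues in the disc are the solutions of

$$(\lambda-\mathrm i\omega_j)(1-h(\lambda))=\mu_j.\tag{16}$$

By Rouché's theorem there is exactly one solution $\lambda_j$. It satisfies

$$\zeta:=\lambda_j-\mathrm i\omega_j=(1+O(\eta))\mu_j=O(\varepsilon\sigma_j).$$

For $j\ne0$ we have $|\omega_j|\ge4|j|/D\ge2\sigma_j$. Thus

$$|\lambda_j|=(1+O(\varepsilon))|\omega_j|\quad(j\ne0),\qquad|\lambda_0|=(1+O(\eta))\,\sigma_0|y|.\tag{17}$$

Since $\sigma_0=2/D$, it follows that

$$\frac1q\sum_j\frac1{|\lambda_j|}\le\frac{1+O(\eta)}{2\varepsilon|z|}+O(\ln D)\le\frac1{\varepsilon|z|}.$$

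*Real parts.* Let $x=\operatorname{Re}\lambda_j$, and evaluate $h$ and $\xi_k$ at $\lambda_j$. The real part of (16) is

$$x(1-\operatorname{Re}h)+\operatorname{Im}\zeta\,\operatorname{Im}h=\operatorname{Re}\mu_j.$$

We estimate the two parts of $h$ separately. From $\omega_k\xi_k=\mathrm i(1-\lambda_j\xi_k)$ and $\sum_k\operatorname{sgn}k=-\operatorname{sgn}j$, together with (15) and (17),

$$|\zeta|\,\Big|\sum_k\delta|\omega_k|\xi_k\Big|\le\delta|\zeta|\Big(|\operatorname{sgn}j|+|\lambda_j|\sum_k|\xi_k|\Big)=O(\eta)\,\delta|\lambda_j|.$$

Also, $|\operatorname{Im}(y\xi_k)|\le|\xi_k|\operatorname{Re}y+|y||x||\xi_k|^2$. By (15),

$$|\zeta|\sum_k\sigma_k|\operatorname{Im}(y\xi_k)|=O(\eta)\,(\sigma_j\operatorname{Re}y+|x|).$$

Combining these estimates gives

$$x=\delta|\omega_j|+(-1)^j\sigma_j\operatorname{Re}y+O(\eta)\big(|x|+\delta|\lambda_j|+\sigma_j\operatorname{Re}y\big).$$

If $j\ne0$, then $\sigma_j\operatorname{Re}y\le3\varepsilon\delta|\omega_j|$. So $x=(1+O(\eta))\delta|\lambda_j|$, with $|\lambda_j|\le2+O(\varepsilon)$.

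If $j=0$, then $\delta|\lambda_0|\le(1+O(\eta))\sigma_0\operatorname{Re}y$. So $x=(1+O(\eta))\sigma_0\operatorname{Re}y$, which lies between $\delta|\lambda_0|/2$ and $3\delta$.

In both cases $\lambda_j\in\Omega(\delta)$.

*Eigenvectors.* An eigenvector for $\lambda_j$ is $(\lambda_jI-S)^{-1}e_1$. After normalization, its coordinates in the basis $(\psi_k)$ are

$$Z_{jj}=1,\qquad Z_{kj}=\sqrt{\sigma_k/\sigma_j}\;\zeta\,\xi_k=O(\varepsilon/|j-k|)\quad(k\ne j),$$

by (15). Thus $\|Z^{\pm1}-I\|_*=O(\eta)$. The matrix $\Psi$ with columns $\psi_k$ is unitary, and $|\Psi|_{\max}\le\sqrt{2/D}$. Hence $W=\Psi Z$ satisfies the stated bounds. ∎

### B. Triangular factorization (Lemma 2)

Each leading principal submatrix $\Gamma_k$ is within $4\varepsilon$ of the identity and is therefore invertible. So the factorization exists, is unique, and is rational in the entries of $\Gamma$ with nonvanishing denominators.

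Let $\gamma$ be the part of column $k$ of $\Gamma$ above the diagonal. Since $\Gamma R^{-1}$ is lower triangular, the corresponding part of $R^{-1}$ is $-\Gamma_{k-1}^{-1}\gamma$. Its $1$-norm is $O(\varepsilon)$. Hence $R^{\pm1}$ and $\Lambda^{\pm1}$ equal $I+O(\varepsilon)$ in the column-sum norm.

Let $\Delta$ be the diagonal part of $\Lambda$. Applying the same argument to $\Gamma^T=(R^T\Delta)(\Delta^{-1}\Lambda^T)$ gives the row-sum bounds.

If $\Gamma M=M'\Gamma$, then $RMR^{-1}=\Lambda^{-1}M'\Lambda$. The left side is upper Hessenberg and the right side is lower Hessenberg, so both are tridiagonal. The $(n,n+1)$ entry is $M'_{n,n+1}\Lambda_{n+1,n+1}/\Lambda_{nn}$. ∎

### C. The matrices in (4)

Set $H_1=0$. For odd $a$ with $3\le a\le q$, define two functions on the integers:

- $F$ is the indicator of the odd integers in $[a+2,\,2q+2-a]$.
- $E(t)=(-1)^{(a-t)/2}$ for odd $t$ with $|t|\le a-2$, and $E(t)=0$ otherwise.

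Let $(H_a)_{ik}=F(i+k)E(i-k)$. As a function on $\mathbb Z^2$, this vanishes unless $2\le i,k\le q$. Thus the first row and column of $H_a$ are zero, and

$$(H_aS-SH_a)_{ik}=\big[F(i+k-1)-F(i+k+1)\big]\big[E(i-k-1)+E(i-k+1)\big].$$

The first factor is $-1$ at $i+k=a+1$, is $1$ at $i+k=2q+3-a$, and is zero elsewhere. The second is $-1$ at $i-k=a-1$, is $1$ at $i-k=1-a$, and is zero elsewhere.

Two of the four resulting positions have an index equal to $q+1$ and lie outside the matrix. The other two are $(a,1)$, with value $1$, and $(1,a)$, with value $-1$. This proves (4). Setting $a=q$ gives the stated form of $Y$.
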